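\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Reg}{\mathcal{R}}
\DeclareMathOperator{\var}{var}

\begin{document}

\title{Intrinsic Splines for Sparse Curve Fitting: Representer Theorems for the Total Variation of Curvature in the Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We fit a closed plane curve to $M$ points with a sparsity prior that does not depend on a parametrization. The prior is the total-variation norm of the $\alpha$th arc-length derivative of the tangent angle, $\alpha\geq2$, plus a multiple $\tau>0$ of the length. The problem is nonconvex. We prove that every global minimizer is nonetheless a spline whose curvature is piecewise polynomial in the arc length. For $\alpha=2$, it consists of at most $4M$ circular arcs or segments, whatever the data and the weights, and $2M$ can be needed. For every $\alpha$, the number of knots is at most $C_\alpha(M+\Theta)\log(2+\tau(L/M)^\alpha)$, where $L$ is the length of the minimizer and $\Theta$ its total absolute curvature. The logarithm is unavoidable from clothoid splines onward: for $\alpha\geq3$, large $M$, and sufficiently large $\tau$, every optimal interpolant of a regular $M$-gon with unit sides has on the order of $M\log\tau$ knots. Hence, a bound in terms of $M$ alone holds exactly when $\alpha=2$.
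\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{vector} outline describes a shape by a short list of primitives, such as segments, circular arcs, or clothoids \cite{Levien,Baran,He}. A variational method that computes such an outline from contour points should meet two requirements. Its output should provably consist of few primitives, and its cost should depend on the shape alone, not on how the shape is described.

Llor\'ens Jover, Debarre, Aziznejad, and Unser \cite{Source} meet the first requirement and part of the second. They penalize a rotation-invariant total-variation (RI-TV) norm of $\D^{\alpha+1}r$, where $r$ is a parametric curve, and prove that some minimizer is a polynomial spline with at most $2M$ knots. Their cost is independent of the orientation of the axes. As they point out, it depends strongly on the parametrization. They would like the parameter to be the arc length, and so assume that the data are about evenly spaced. This can only be an approximation, since a piecewise-polynomial curve of constant speed is a polygon. We ask whether a representer theorem survives when the parametrization is removed from the model altogether.

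Two bodies of work bear on this question. The first one is the theory of sparse solutions of convex problems, from \cite{FJ,MvdG} to \cite{UFW,Boyer,BC}. For second derivatives, the solution set is understood in detail, both for scalar signals \cite{Debarre} and for vector-valued ones \cite{Nakhleh}. These results need measurements that are linear in the unknown. Points on a unit-speed curve depend nonlinearly on its curvature, and the length of the curve is itself unknown.

The second one concerns geometric fairness energies. The squared curvature leads to elastic splines \cite{BJ}, and the squared derivative of the curvature to minimum-variation curves \cite{Moreton,Levien}. These energies do not promote sparsity. Arcs and clothoids are usually imposed as a model \cite{Baran,Binninger}. The closest structure theorems deal with the supremum norm. Dubins \cite{Dubins} showed that a shortest path of bounded curvature has at most three circular or straight pieces. Moser \cite{Moser} classified the $\infty$-elasticae. Kaya, Noakes, and Schrader \cite{Kaya} obtained concatenations of clothoids, arcs, and segments by minimizing the largest derivative of the curvature. Under a bound on that derivative, shortest paths can switch infinitely often \cite{Sussmann}. We are not aware of a corresponding theory for the total variation of the curvature or of its derivatives.

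We develop one for closed plane curves with a positive length penalty, and obtain three results.
\begin{enumerate}
\item At every order $\alpha\geq2$, \emph{every} global minimizer is a spline with finitely many knots. Their number is at most linear in $M$ plus the total absolute curvature, up to a logarithmic factor (Theorem~\ref{thm:rep}).
\item For the total variation of the curvature, every global minimizer consists of at most $4M$ circular arcs or segments (Theorem~\ref{thm:arc}).
\item At all higher orders, the logarithm is attained on regular polygons with many vertices, so that no bound in terms of $M$ alone exists (Theorem~\ref{thm:sharp}). This contrasts with the parametric model, where $2M$ knots suffice at every order.
\end{enumerate}
The proofs adapt several known ideas. We use a dual certificate, as in \cite{DP,Debarre}, together with the Hamiltonian identity of optimal control. Theorem~\ref{thm:arc} rests on replacements of subarcs in the spirit of \cite{Dubins}. The geometric spacing of knots behind Theorem~\ref{thm:sharp} is akin to the chattering found in \cite{Sussmann,Robbins}.

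Section~\ref{sec:form} sets up the problem and states the representer theorem. Section~\ref{sec:arc} treats circular arcs, and Section~\ref{sec:sharp} the sharpness of the bounds. All proofs are in the appendices.

\section{Continuous-Domain Formulation}\label{sec:form}

We identify the plane with $\C$, with the inner product $\langle z,z'\rangle=\operatorname{Re}(\bar zz')$. The integer $\alpha\geq2$ is fixed. The letters $c$ and $C$ denote positive constants that depend only on $\alpha$ and may change from line to line.

\subsection{Tangent Angle and Spiral Splines}

A closed curve of length $L>0$ is an $L$-periodic map $r:\R\to\C$ with $r'=\ee^{\ii\theta}$, where the tangent angle $\theta$ is continuous. Its curvature is $\kappa=\theta'$. We denote by $\mathcal{X}_\alpha$ the set of closed curves for which $w=\D^\alpha\theta$ is a Radon measure. The length and the rotation number are free, and self-intersections are allowed. The total absolute curvature is $\Theta=\int_0^L|\kappa|\dd s$.

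A curve in $\mathcal{X}_\alpha$ is a \emph{spiral spline} with $K$ knots if, on one period,
\begin{equation}
w=\sum_{k=1}^{K}a_k\,\delta(\cdot-t_k)
\end{equation}
with distinct $t_k$ and nonzero $a_k$. Its curvature is then piecewise polynomial of degree at most $\alpha-2$. For $\alpha=2$, this is a chain of circular arcs with a continuous tangent, where segments count as arcs. For $\alpha=3$, it is a chain of clothoids, arcs, and segments with continuous curvature.

\subsection{Intrinsic TV Regularization}

\begin{definition}
The intrinsic total variation of order $\alpha$ of $r\in\mathcal{X}_\alpha$ is
\begin{equation}
\Reg(r)=\|\D^\alpha\theta\|_{\rm TV}=|w|([0,L)).
\end{equation}
\end{definition}

For $\alpha=2$, this is the total variation of the curvature. The functional $\Reg$ is invariant under rigid motions, and a dilation by $a>0$ multiplies it by $a^{1-\alpha}$. The measure $\D^{\alpha+1}r$ differs from $\ii\ee^{\ii\theta}w$ by a bounded function. Thus, $\Reg$ charges each knot exactly as the RI-TV norm of \cite{Source} does in the arc-length parametrization, but it does not charge the primitives between the knots.

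\subsection{Continuous-Domain Optimization Problem}

The unknowns are the curve $r\in\mathcal{X}_\alpha$ and the \emph{sites} $s_0\leq\cdots\leq s_{M-1}\leq s_M=s_0+L$ at which it is compared with the data. Given $\lambda,\mu>0$, we minimize
\begin{equation}\label{eq:J}
J=E\big(r(s_0),\ldots,r(s_{M-1})\big)+\lambda\Reg(r)+\mu L.
\end{equation}
The data term $E:\C^M\to[0,+\infty]$ is arbitrary. For contour points $p_0,\ldots,p_{M-1}$, the main examples are \emph{least squares}, $E(q)=\sum_m|q_m-p_m|^2$, and \emph{interpolation}, where $E(p)=0$ and $E=+\infty$ elsewhere. The length term keeps the curve from lowering $\Reg$ through very large loops. We call $\tau=\mu/\lambda$ the \emph{tension}. A minimizer always means a global minimizer of finite cost.

\begin{proposition}\label{prop:exist}
Let $E$ be lower semicontinuous with bounded sublevel sets. If $\inf J<\inf_{z\in\C}E(z,\ldots,z)$, then \eqref{eq:J} has a minimizer.
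\end{proposition}

The proof is in Appendix~\ref{app:exist}. The hypothesis says that some curve does better than a single point. If the $p_m$ are not all equal, it holds for interpolation, and for least squares with small $\lambda$ and $\mu$.

\begin{theorem}\label{thm:rep}
For every $\alpha\geq2$, every $E$, and all $\lambda,\mu>0$, each minimizer of \eqref{eq:J} is a spiral spline. Its number of knots satisfies
\begin{equation}\label{eq:bound}
K\leq C\,(M+\Theta)\log\big(2+\tau(L/M)^\alpha\big),
\end{equation}
where $L$ and $\Theta$ are its length and total absolute curvature.
\end{theorem}

The proof is in Appendix~\ref{app:rep}. Unlike the representer theorem of \cite{Source}, Theorem~\ref{thm:rep} describes all the minimizers. The quantity $\tau(L/M)^\alpha$ is the tension measured at the scale of the mean spacing of the sites. For a convex contour, $\Theta=2\pi$.

The proof has a mechanical reading. Between two sites, the curve transmits a constant force. Where it is compressed, a large number of knots would let it buckle. Where it is stretched, it straightens at a rate that is geometric in the number of knots.

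\section{Exact Discretization by Circular Arcs}\label{sec:arc}

\subsection{A Uniform Bound}

For $\alpha=2$, both $\Theta$ and the logarithm can be removed. We call the part of the curve between two consecutive knots a \emph{free arc} if it has no site in its interior.

\begin{theorem}\label{thm:arc}
Let $\alpha=2$. For every $E$ and all $\lambda,\mu>0$, each minimizer of \eqref{eq:J} has at most four knots in each interval $[s_m,s_{m+1}]$, so that
\begin{equation}
K\leq4M.
\end{equation}
If no free arc exceeds a semicircle, then $K\leq2M$.
\end{theorem}

The proof is in Appendix~\ref{app:arc}. The second bound applies whenever the total absolute curvature between consecutive sites is at most $\pi$. It coincides with the bound of the parametric model.

\subsection{Discrete Formulation}

Let $N=4M$. An initial point, an initial direction, curvatures $\kappa_1,\ldots,\kappa_N$, and lengths $\ell_1,\ldots,\ell_N>0$ determine a chain of arcs $r$ in closed form. By Theorem~\ref{thm:arc}, whenever \eqref{eq:J} has a minimizer for $\alpha=2$, its minimizers are exactly the chains and sites that minimize
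\begin{equation}\label{eq:disc}
E\big((r(s_m))_m\big)+\lambda\sum_{k=1}^{N}|\kappa_{k+1}-\kappa_k|+\mu\sum_{k=1}^N\ell_k
\end{equation}
subject to $r(\sum_k\ell_k)=r(0)$ and $\sum_k\kappa_k\ell_k\in2\pi\mathbb{Z}$, with $\kappa_{N+1}=\kappa_1$. This problem has $O(M)$ unknowns and involves no grid. It remains nonconvex.

\section{Sharpness of the Knot Bounds}\label{sec:sharp}

One might expect an analog of Theorem~\ref{thm:arc} for clothoids. It fails already for evenly spaced points on a circle.

\begin{theorem}\label{thm:sharp}
There are positive constants $M_0(\alpha)$, $\mu_0(M)$, and $\tau_0(\alpha,M)$ with the following property. Let $p_0,\ldots,p_{M-1}$ be the consecutive vertices of a regular polygon with unit sides, $M\geq M_0$. Consider interpolation, or least squares with $\mu\leq\mu_0$. If $\tau\geq\tau_0$, then \eqref{eq:J} has a minimizer, and every minimizer satisfies $L\leq2M$, $\Theta\leq CM$, and
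\begin{align}
K&=2M &&\text{if }\alpha=2,\\
cM\log\tau\leq K&\leq CM\log\tau &&\text{if }\alpha\geq3.
\end{align}
\end{theorem}

The proof is in Appendix~\ref{app:sharp}. The bound $2M$ of Theorem~\ref{thm:arc} is therefore attained, and \eqref{eq:bound} is attained up to a constant for every $\alpha\geq3$. At these orders, with the data and $\mu$ fixed as above, the number of knots tends to infinity as $\lambda\to0$. An arc spline can round a corner and then continue exactly straight. A smoother spline needs new knots at every scale between the size of the corner and the length of the edge.

\section{Conclusion}

Total-variation regularization still produces splines when the parametrization is removed from planar curve fitting and the length is penalized. The primitives are then arcs, clothoids, and higher polynomial spirals. Circular arcs are the only case in this family in which the number of data points alone bounds the number of knots.

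We have not determined the best constant, between $2$ and $4$, in the unconditional bound of Theorem~\ref{thm:arc}, nor whether $\Theta$ is needed in \eqref{eq:bound} for $\alpha\geq3$. Space curves, hybrid models with corners, and algorithms for \eqref{eq:disc} are not treated here.

\appendices

\section{Proof of Proposition \ref{prop:exist}}\label{app:exist}

\begin{proof}
Take a minimizing sequence $r_n$ with $s_0=0$. The lengths $L_n$, the values $\Reg(r_n)$, and the fitted points are bounded. Along a subsequence, the lengths and the sites converge, and the fitted points converge to some $q$ with $E(q)\leq\inf J$. By hypothesis, the $q_m$ are not all equal. The diameters and the lengths of the curves are thus bounded away from zero.

Write $\theta_n(L_nt)=2\pi k_nt+b_n+f_n(t)$, where $k_n\in\mathbb{Z}$, $b_n\in[0,2\pi]$, and $f_n$ is $1$-periodic with zero mean. Since $\|\D^\alpha f_n\|_{\rm TV}$ is bounded and $\alpha\geq2$, the $f_n$ are uniformly Lipschitz. An integration by parts then shows that the diameter of $r_n$ is $O(1/|k_n|)$ if $k_n\neq0$. Hence, $k_n$ is bounded. Along a further subsequence, $k_n$ is constant, $b_n$ converges, and $f_n$ converges uniformly. The limit is a closed curve with fitted points $q$. It is a minimizer by the lower semicontinuity of the TV norm.
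\end{proof}

\section{Representer Theorem}\label{app:rep}

A minimizer of \eqref{eq:J} minimizes $\Reg+\tau L$ among the curves that pass, in order, through its own fitted points $q_m=r(s_m)$. We call such a curve an \emph{optimal interpolant}, and use only this property. A dilation by $a$ turns it into an optimal interpolant for the tension $\tau a^{-\alpha}$. The nonempty intervals $I_m=(s_m,s_{m+1})$ are called \emph{pieces}.

We need two elementary estimates. Let $I$ be an open interval of length $h$, let $\D^\alpha f$ be a finite measure on $I$, and let $0\leq j<\alpha$. Then
\begin{equation}\label{eq:I1}
\|f^{(j)}\|_{L_\infty(I)}\leq C h^{-j-1}\big(\|f\|_{L_1(I)}+h^{\alpha}|\D^\alpha f|(I)\big).
\end{equation}
This follows by writing $f$ as a polynomial of degree less than $\alpha$ plus the $\alpha$-fold primitive of $\D^\alpha f$. If $\D^\alpha f$ has one sign on $I$, then
\begin{equation}\label{eq:I2}
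|f^{(j)}|\leq Ch^{-j-1}\|f\|_{L_1(I)}\ \text{ on the middle half of }I.
\end{equation}
Indeed, testing against a cutoff function bounds the mass of $\D^\alpha f$ on the middle half by $Ch^{-\alpha}\|f\|_{L_1(I)}$, and \eqref{eq:I1} applies there.

\subsection{Optimality Conditions}

\begin{lemma}\label{lem:cert}
For an optimal interpolant, there are an $L$-periodic function $\eta\in C^{\alpha-1}$, with $\eta^{(\alpha-1)}$ Lipschitz, and a force $F_m\in\C$ for each piece, such that
\begin{equation}\label{eq:sign}
|\eta|\leq1,\qquad \eta=\pm1\text{ on }\operatorname{supp}w^\pm,
\end{equation}
where $w^\pm$ are the positive and negative parts of $w$. Moreover, almost everywhere on $I_m$,
\begin{gather}
(-1)^\alpha\eta^{(\alpha)}=\langle F_m,\ii\ee^{\ii\theta}\rangle,\label{eq:EL}\\
\langle F_m,\ee^{\ii\theta}\rangle+\sum_{j=1}^{\alpha-1}(-1)^{\alpha-j}\eta^{(\alpha-j)}\theta^{(j)}=\tau.\label{eq:H}
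\end{gather}
\end{lemma}

\begin{proof}
Let $Z$ be the space of pairs $z=(f,g)$ of real $L$-periodic functions such that $\D^\alpha f$ is a measure and $g$ is smooth. For $|g|<1$, consider the curve with velocity $(1+g)\ee^{\ii(\theta+f)}$. Its cost is
\[
\Big\|\D\big((1+g)^{-1}\D\big)^{\alpha-1}(\theta+f)\Big\|_{\rm TV}+\tau\int_0^L(1+g).
\]
It is an interpolant if its displacement over each piece equals that of $r$. On each finite-dimensional subspace of $Z$, the measure inside the norm and the displacements depend smoothly on $z$ near $0$. Their derivatives at $0$ are
\begin{align*}
Az&=\D^\alpha f-\sum_{j=1}^{\alpha-1}\D^{\alpha-j}\big(g\theta^{(j)}\big),\\
(Bz)_m&=\int_{I_m}(g+\ii f)\ee^{\ii\theta}.
\end{align*}
The map $B$ is onto. Indeed, if $(G_m)$ is orthogonal to its range, then $G_m$ is orthogonal to both $\ee^{\ii\theta}$ and $\ii\ee^{\ii\theta}$ on $I_m$. For $z\in\ker B$, the implicit function theorem therefore gives interpolants with parameters $\epsilon z+O(\epsilon^2)$ in a fixed finite-dimensional subspace. Let $\mathcal{N}(\nu)$ be the one-sided derivative of the TV norm at $w$ in the direction $\nu$, which is sublinear in $\nu$. Optimality gives
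\[
\mathcal{N}(Az)+\tau\int_0^Lg\geq0\qquad(z\in\ker B).
\]
Thus, $Az\mapsto-\tau\int g$ is a well-defined linear form on $A(\ker B)$ that is dominated by $\mathcal{N}$. By the Hahn--Banach theorem, it extends to a linear form $\Lambda\leq\mathcal{N}$ on all periodic measures. In particular, $\|\Lambda\|\leq1$ and $\Lambda(w)=\|w\|_{\rm TV}$. A linear form that vanishes on $\ker B$ factors through $B$, so there are $F_m$ with
\begin{equation}\label{eq:mult}
\Lambda(Az)+\tau\int_0^Lg=\sum_m\langle F_m,(Bz)_m\rangle\qquad(z\in Z).
\end{equation}

The choice $z=(1,0)$ shows that the right-hand side of \eqref{eq:EL} has zero mean over a period. Hence, \eqref{eq:EL} has a periodic solution $\eta$ with the stated regularity. By \eqref{eq:mult} with $g=0$, we have $\Lambda(\nu)=\int\eta\dd\nu$ for every $\nu=\D^\alpha f$, that is, for every measure of zero mean. After adding a constant to $\eta$, this holds for all measures, which proves \eqref{eq:sign}. Finally, \eqref{eq:H} follows from \eqref{eq:mult} with $f=0$ by integration by parts.
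\end{proof}

Since $\eta\in C^1$, we have $\eta'=0$ wherever $|\eta|=1$, including at the sites. When working on one piece, we drop the index $m$. If $F\neq0$, we rotate the plane so that $F=P>0$. Then \eqref{eq:EL} reads
\begin{equation}\label{eq:EL2}
\eta^{(\alpha)}=(-1)^{\alpha+1}P\sin\theta.
\end{equation}

\subsection{Finiteness}

\begin{lemma}\label{lem:run}
If $F=0$, then the closure of the piece contains at most $2\alpha$ points of $\operatorname{supp}w$. If $F\neq0$, let $I$ be a subinterval of that closure on which the oscillation of $\theta$ is at most $2$ and $\eta$ omits one of the values $\pm1$. Then $I$ contains at most $C$ points of $\operatorname{supp}w$.
\end{lemma}

\begin{proof}
If $F=0$, then $\eta$ is a polynomial of degree less than $\alpha$ on the piece. It is not constant, by \eqref{eq:H} and $\tau>0$. The claim follows from \eqref{eq:sign}.

Let $F\neq0$. There is an integer $k$ such that $\sin\theta$ vanishes on $I$ only where $f=\theta-k\pi$ does. By \eqref{eq:sign}, $w$ has one sign on $I$, so $f^{(\alpha-1)}$ is monotone. A monotone function splits its domain into at most three intervals, on which it is negative, zero, and positive. Its primitive is monotone on each of them. By induction, $I$ splits into at most $3^\alpha$ intervals on each of which $f$ vanishes either identically or nowhere. In the first case, $w=0$ in the interior. In the second case, $\eta^{(\alpha)}$ has no zero, so Rolle's theorem leaves at most $2\alpha$ points with $|\eta|=1$.
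\end{proof}

By uniform continuity, finitely many such intervals cover each piece. Hence, \emph{every optimal interpolant is a spiral spline}, with $\eta(t_k)=\operatorname{sign}a_k$. By continuity, \eqref{eq:H} holds at every point of a piece that is not a knot.

\subsection{Compressed Intervals}

\begin{lemma}\label{lem:comp}
Let $F=P>0$, and let $I$ be an open subinterval of the piece on which $|\theta-\pi|\leq1$. Then $I$ contains at most $2\alpha$ knots.
\end{lemma}

\begin{proof}
Suppose that the knots in $I$ are $t_1<\cdots<t_n$, with $n\geq2\alpha+1$. Put $\phi(s)=s_+^{\alpha-1}/(\alpha-1)!$. For $(b,x)\in\R^{2n}$ near $(a,t)$, define on $I$
\[
\theta_{b,x}=\theta+\sum_{k=1}^n\big(b_k\phi(\cdot-x_k)-a_k\phi(\cdot-t_k)\big).
\]
We require that $\sum_kb_kx_k^j$, for $0\leq j<\alpha$, and $\int_I\ee^{\ii\theta_{b,x}}$ keep their values at $(a,t)$. These $\alpha+2$ real constraints are smooth, as one sees by splitting the integral at the $x_k$. Under them, $\theta_{b,x}=\theta$ near both ends of $I$, and we obtain an interpolant of the same length. Thus, $(a,t)$ is a constrained local minimizer of $\sum_k\eta(t_k)b_k$.

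A linear combination of the constraint functions has the form
\[
\Phi_{Q,G}(b,x)=\sum_kb_kQ(x_k)+\Big\langle G,\int_I\ee^{\ii\theta_{b,x}}\Big\rangle,
\]
where $Q$ is a polynomial of degree less than $\alpha$ and $G\in\C$. Its partial derivatives at $(a,t)$ are $\zeta(t_k)$ and $a_k\zeta'(t_k)$, where
\[
\zeta(y)=Q(y)+\int_I\langle G,\ii\ee^{\ii\theta(s)}\rangle\,\phi(s-y)\dd s.
\]
Note that $(-1)^\alpha\zeta^{(\alpha)}=\langle G,\ii\ee^{\ii\theta}\rangle$.

We first show that the constraints have independent gradients. Assume that $\zeta(t_k)=\zeta'(t_k)=0$ for all $k$. If $G=0$, then $Q=0$. If $G\neq0$, Rolle's theorem gives $2n-\alpha$ distinct zeros of $\zeta^{(\alpha)}$. Since the oscillation of $\theta$ is less than $\pi$, it takes the same value at all of them. Now, $\theta$ is not constant on any subinterval, because \eqref{eq:H} would give $\tau=P\cos\theta<0$ there. Therefore, $\theta'$ has at least $2n-\alpha-1$ sign changes. Each further differentiation loses at most one, so $\theta^{(\alpha-1)}$ has at least $2n-2\alpha+1>n$ sign changes. This is impossible for a step function with $n$ jumps.

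By \eqref{eq:EL}, we have $\zeta=\eta$ on $I$ for $G=F$ and a suitable $Q$. The Lagrangian $\sum_k\eta(t_k)b_k-\Phi_{Q,F}$ is then stationary at $(a,t)$. Since the constraint gradients are independent, its Hessian is nonnegative on the tangent space of the constraints. As $n>\alpha+2$, this space contains a nonzero vector $(\dot b,0)$. With $f=\sum_k\dot b_k\phi(\cdot-t_k)\not\equiv0$, the Hessian in that direction is $P\int_If^2\cos\theta<0$, a contradiction.
\end{proof}

\subsection{Stretched Intervals}

\begin{lemma}\label{lem:tens}
Let $F=P>0$, and let $I$ be a subinterval of the piece on which $|\theta|\leq1$. Then $I$ contains at most $C\log(2+\tau|I|^\alpha)$ knots.
\end{lemma}

\begin{proof}
Starting from the left, cut $I$ into consecutive \emph{blocks} $B_1,\ldots,B_n$, whose lengths $h_k$ satisfy
\begin{equation}\label{eq:block}
Ph_k^{\alpha-1}\|\theta\|_{L_1(B_k)}=1,
\end{equation}
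and a remainder for which this product is less than $1$. The mean of $|\theta|$ on $B_k$ is $\omega_k=1/(Ph_k^\alpha)\leq1$, so $n$ is finite. By \eqref{eq:I1} and \eqref{eq:EL2},
\begin{equation}\label{eq:etab}
|\eta^{(j)}|\leq Ch_k^{-j}\quad\text{on }B_k,\qquad0\leq j<\alpha.
\end{equation}
Thus, $\eta$ omits one of the values $\pm1$ on every subinterval of $B_k$ of length $ch_k$. By Lemma~\ref{lem:run}, each block contains at most $C$ knots. The same argument applies to the remainder. It remains to bound $n$.

Applying \eqref{eq:I2} on a subinterval of length $ch_k$, we find an interior point $x_k$ of $B_k$, not a knot, with
\begin{equation}\label{eq:thetab}
|\theta^{(j)}(x_k)|\leq CP^{-1}h_k^{-\alpha-j},\qquad0\leq j<\alpha.
\end{equation}
Consider the function
\[
V=\sum_{j=0}^{\alpha-1}(-1)^j\eta^{(j)}\theta^{(\alpha-1-j)}.
\]
Its derivative telescopes. By \eqref{eq:sign} and \eqref{eq:EL2},
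\[
\D V=\eta w+(-1)^{\alpha-1}\eta^{(\alpha)}\theta=|w|+P\theta\sin\theta.
\]
Set $e_k=P^{-1}h_k^{1-2\alpha}=P^{1-1/\alpha}\omega_k^{2-1/\alpha}$. By \eqref{eq:etab} and \eqref{eq:thetab}, $|V(x_k)|\leq Ce_k$. Hence, for $i<j$,
\begin{equation}\label{eq:energy}
|w|((x_i,x_j))+P\int_{x_i}^{x_j}\theta^2\leq C(e_i+e_j).
\end{equation}
On the other hand, \eqref{eq:block} and the Cauchy--Schwarz inequality give $P\int_{B_k}\theta^2\geq e_k$. Therefore, $\sum_{i<k<j}e_k\leq C(e_i+e_j)$.

We now use the standard hole-filling iteration. Fix $k$ and put $S_l=\sum_{|i-k|\leq l}e_i$. For $0\leq l<\min(k-1,n-k)$, we have
\[
S_l\leq C(S_{l+1}-S_l)\leq CP^{1-1/\alpha}.
\]
The sums $S_l$ thus grow geometrically from $S_0=e_k$ while staying below $CP^{1-1/\alpha}$. It follows that
\begin{equation}\label{eq:decay}
\omega_k\leq C\ee^{-c\min(k,n-k)}.
\end{equation}

Assume that $n\geq1$ and take $k=\lceil n/2\rceil$. At $x_k$, \eqref{eq:H}, \eqref{eq:etab}, and \eqref{eq:thetab} give $\tau\geq P\cos1-CP\omega_k^2$. By \eqref{eq:decay}, either $n\leq C$ or $P\leq4\tau$. In the latter case,
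\[
\frac{1}{4\tau|I|^\alpha}\leq\omega_k\leq C\ee^{-cn}.
\]
In both cases, $n\leq C\log(2+\tau|I|^\alpha)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rep}}

\begin{proof}
Cut the pieces into $N\leq M+\Theta$ intervals $I$ with $\int_I|\kappa|\leq1$. We claim that the closure of each one has at most $C\log(2+\tau^{1/\alpha}|I|)$ knots. If $F=0$, this follows from Lemma~\ref{lem:run}. If $F\neq0$ and $\sin\theta$ has no zero on $I$, it follows from \eqref{eq:EL2} and Rolle's theorem. Otherwise, $|\theta-k\pi|\leq1$ on $I$ for an integer $k$, and Lemma~\ref{lem:comp} or Lemma~\ref{lem:tens} applies according to the parity of $k$.

By concavity, $K\leq CN\log(2+\tau^{1/\alpha}L/N)$. The right-hand side increases with $N$, so that
\[
K\leq C(M+\Theta)\log(2+\tau^{1/\alpha}L/M).
\]
This implies \eqref{eq:bound}.
\end{proof}

\section{Proof of Theorem \ref{thm:arc}}\label{app:arc}

\begin{proof}
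Consider a piece whose closure contains at least two knots. If $F=0$, then $\eta$ is affine and nonconstant on it, which contradicts $\eta'=0$ at a knot. So we may assume that $F=P>0$. Write $y=\operatorname{Im}r$. By \eqref{eq:EL2}, a vertical translation achieves $\eta'=-Py$. Then \eqref{eq:H} becomes
\[
\cos\theta+\kappa y=\tau/P.
\]
At each knot, we thus have $y=0$ and $\theta\equiv\pm\varphi$ modulo $2\pi$, where $\cos\varphi=\tau/P$ and $0\leq\varphi<\pi/2$.

A free arc turns by less than $2\pi$. Otherwise, deleting a full circle would shorten the curve without increasing $\Reg$. If $\varphi=0$, every free arc of the piece is therefore straight. Consecutive arcs have different curvatures, so there is only one free arc. From now on, let $\varphi>0$.

\emph{Step 1: There are two kinds of free arcs.} A free arc leaves the axis $y=0$ in a direction $\varepsilon\varphi$, with $\varepsilon=\pm1$. It stays on one side of the axis and returns to it in the direction $-\varepsilon\varphi$. Along it, $\eta$ is strictly monotone and goes from $\varepsilon$ to $-\varepsilon$. If its radius is $\rho$, there are two possibilities:
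\[
\begin{array}{l|ccc}
&\text{curvature}&\text{length}&\text{displacement}\\\hline
\text{minor arc}&-\varepsilon/\rho&2\varphi\rho&2\rho\sin\varphi\\
\text{major arc}&\varepsilon/\rho&2(\pi-\varphi)\rho&-2\rho\sin\varphi.
\end{array}
\]
The change of $\eta$ gives $P\int|y|\dd s=2$, with $|y|=\rho|\cos\theta-\cos\varphi|$. This determines the two radii:
\begin{align*}
\rho_{\rm minor}^{-2}&=P(\sin\varphi-\varphi\cos\varphi),\\
\rho_{\rm major}^{-2}&=P(\sin\varphi+(\pi-\varphi)\cos\varphi)=\rho_{\rm minor}^{-2}+\pi\tau.
\end{align*}
After a dilation, major arcs have radius $1$, minor arcs have radius $x>1$, and
\begin{equation}\label{eq:pitau}
\pi\tau=1-x^{-2}.
\end{equation}

\emph{Step 2: Competitors.} A run of consecutive free arcs can be replaced by any chain of minor and major arcs of arbitrary radii, with the same angle $\varphi$, provided that three things are preserved: the initial direction, the parity of the number of arcs, and the total displacement. The result is again an interpolant. Let $\var$ denote the sum of the absolute successive differences of a list. If the curvatures $(\kappa_1,\ldots,\kappa_n)$ are replaced by $(\tilde\kappa_1,\ldots,\tilde\kappa_l)$, the triangle inequality shows that $\Reg$ changes by at most
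\[
\var(\kappa_1,\tilde\kappa_1,\ldots,\tilde\kappa_l,\kappa_n)-\var(\kappa_1,\ldots,\kappa_n).
\]
By reflection, we may assume that a given run starts with $\varepsilon=1$.

\emph{Step 3: The piece has at most one minor free arc.} If it has two, change their radii to $x+\delta$ and $x-\delta$. The length and the displacement are preserved. For small $\delta$, so are the signs of all the curvature jumps. With these signs fixed, $\Reg$ is linear in the curvatures, and a minor arc contributes $2\varepsilon\kappa=-2/\rho$. This function of $\rho$ is strictly concave, so $\Reg$ decreases, a contradiction.

In particular, a piece without major free arcs has at most two knots in its closure. Since major arcs exceed a semicircle, this proves the bound $2M$.

\emph{Step 4: No three consecutive free arcs are major.} Such a run can be replaced by one major arc of radius $3$. The length is unchanged, and $\var(1,\frac13,1)<\var(1,-1,1)$.

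\emph{Step 5: There is no run of four free arcs.} By Steps 3 and 4, such a run has exactly one minor arc, in second or third position. Reversing the orientation if necessary, we assume that it is the second one. The curvatures are $(1,1/x,1,-1)$, with variation $4-2/x$.

If $x>3/2$, replace the run by a major arc of radius $3$ followed by a minor arc of radius $x$. The length is unchanged, and
\[
\var\Big(1,\frac13,\frac1x,-1\Big)=\max\Big(2,\frac43+\frac2x\Big)<4-\frac2x.
\]

If $1<x\leq3/2$, replace the run by two major arcs of radius $(3-x)/2$. The length decreases by $2\pi x$. With $k=2/(3-x)>1$, we have $\var(1,k,-k,-1)=4k-2$. By \eqref{eq:pitau}, the cost $\Reg+\tau L$ changes by at most
\[
\frac{8}{3-x}+\frac4x-2x-6.
\]
This expression is strictly convex on $[1,2]$ and vanishes at both endpoints, so it is negative.

Both cases contradict optimality. Hence, a piece has at most three free arcs, and its closure has at most four knots.
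\end{proof}

\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

Let $q$ be a closed polygon whose edge $q_{m+1}-q_m$ has direction $\psi_m$. We call it \emph{nearly regular} if its side lengths lie in $[1/2,3/2]$ and its turning angles $\beta_m=\psi_m-\psi_{m-1}$ lie in $[\pi/M,3\pi/M]$. We first study the optimal interpolants of such polygons. Until Appendix~\ref{app:end}, we dilate the plane by $\tau^{1/\alpha}$. The tension is then $1$, and the sides have lengths $d_m\geq\tau^{1/\alpha}/2$. The symbol $o(1)$ refers to $\tau\to\infty$ with $\alpha$ and $M$ fixed, uniformly over the polygons and their optimal interpolants. We put $\delta=M^{1/\alpha}$.

\subsection{Localization}

\begin{lemma}\label{lem:loc}
For $M\geq M_0(\alpha)$ and $\tau\geq\tau_0(\alpha,M)$, some interpolant, and hence every optimal one, satisfies
\begin{equation}\label{eq:excess}
\Reg+L-\sum_md_m\leq CM^{-1+1/\alpha}.
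\end{equation}
For an optimal interpolant, $F_m=\ee^{\ii\psi_m}+o(1)$. Moreover, a continuous determination $u_m$ of $\theta-\arg F_m$ satisfies $|u_m|\leq1/2$ on $I_m$, and $|u_m|\geq1/M$ at both ends of $I_m$.
\end{lemma}

\begin{proof}
Fix a smooth function $\chi$ on $[0,\infty)$ with $\chi(x)=x$ near $0$ and $\chi=0$ on $[1,\infty)$. Replace the $m$th edge by the graph, over that edge, of
\[
-\delta\tan\Big(\frac{\beta_m}2\Big)\chi\Big(\frac x\delta\Big)-\delta\tan\Big(\frac{\beta_{m+1}}2\Big)\chi\Big(\frac{d_m-x}\delta\Big).
\]
For large $\tau$, these graphs form a smooth interpolant that is straight near each vertex. Each edge contributes at most $CM^{-1}\delta^{1-\alpha}$ to $\Reg$ and at most $CM^{-2}\delta$ to the excess length. This proves \eqref{eq:excess}.

Now let $r$ be optimal. Fix a piece of length $\ell$ and rotate the plane so that $\psi_m=0$. Since $\ell-d_m=\int_{I_m}(1-\cos\theta)$, we have
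\begin{equation}\label{eq:small}
|w|(I_m)+\int_{I_m}(1-\cos\theta)\leq\epsilon:=CM^{-1+1/\alpha}.
\end{equation}
On each unit subinterval, $\theta$ is within $\epsilon$ of a polynomial $Q$ of degree less than $\alpha$, and $\int(1-\cos Q)\leq2\epsilon$. As $\epsilon\to0$, such polynomials become uniformly close to a multiple of $2\pi$. To see this, recall van der Corput's estimate \cite[Prop.~2.1]{SW}: if $Q(s)=\sum_{j<\alpha}b_js^j$, then $|\int_0^1\ee^{\ii Q}|\leq C(\sum_{j\geq1}|b_j|)^{-1/(\alpha-1)}$. It shows that the polynomials in question are bounded modulo $2\pi\mathbb{Z}$, and any limit satisfies $\cos Q\equiv1$. By the continuity of $\theta$, we may thus assume that $|\theta|\leq1/4$ on the whole piece when $M\geq M_0$. Then \eqref{eq:small} gives $\int_{I_m}\theta^2\leq C$.

Test \eqref{eq:EL} against a fixed smooth bump, rescaled to $I_m$ and of unit integral. Since $|\eta|\leq1$ and the mean of $|\theta|$ is at most $C\ell^{-1/2}$, we obtain
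\[
|\operatorname{Im}F_m|\leq C(1+|F_m|)\ell^{-1/2}.
\]
On some unit subinterval, the mass of $|w|$ and the integral of $\theta^2$ are at most $C/\ell$. There, \eqref{eq:I1} gives $|\theta^{(j)}|\leq C\ell^{-1/2}$ and $|\eta^{(j)}|\leq C(1+|F_m|)$ for $0\leq j<\alpha$. By \eqref{eq:H},
\[
|\operatorname{Re}F_m-1|\leq C(1+|F_m|)\ell^{-1/2}.
\]
Since $\ell\to\infty$, we conclude that $F_m=1+o(1)$ in the rotated frame, and that $|u_m|\leq1/2$.

Finally, the sum in \eqref{eq:H} is continuous along the whole curve. Indeed, its only discontinuous factor $\theta^{(\alpha-1)}$ is multiplied by $\eta'$, which vanishes at the knots. At the site $s_m$, we therefore have $|F_{m-1}|\cos u_{m-1}=|F_m|\cos u_m$. We also have $u_{m-1}-u_m=\beta_m+o(1)$ there. These relations force $u_{m-1}(s_m)=\beta_m/2+o(1)$ and $u_m(s_m)=-\beta_m/2+o(1)$. Since $\beta_m\geq\pi/M$, the last claim follows.
\end{proof}

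We deduce that $\Theta\leq CM$. The proof of Lemma~\ref{lem:tens} applies to each whole piece, with the angle $u=u_m$ and $1/2\leq P\leq2$. Its blocks have length at least $1$. For $1<k<n$, \eqref{eq:energy} and \eqref{eq:decay} give
\[
|w|(B_k)+\int_{B_k}u^2\leq C\ee^{-c\min(k,n-k)}.
\]
By \eqref{eq:I1} on unit subintervals, a bound of the same form holds for $\sup_{B_k}|u|$. On the first block, the last block, and the remainder, we use $|u|\leq1/2$. On each block and on the remainder, $u$ consists of at most $C$ polynomials, so its variation is at most $C\sup|u|$. Summing gives $\int_{I_m}|\kappa|\leq C$.

\subsection{Circular Arcs}

Let $\alpha=2$. A knot at the site $s_m$ would give $|F_m|\cos u_m(s_m)=1$ by \eqref{eq:H}. For large $\tau$, this contradicts Lemma~\ref{lem:loc}. If $I_m$ had at most one knot, then $u_m$ would be affine on one half of $I_m$. Since $|u_m|\geq1/M$ at the ends, we would have $\int_{I_m}(1-\cos(\theta-\psi_m))\geq cd_m/M^2$, which contradicts \eqref{eq:excess} for large $\tau$. Hence, $K\geq2M$. No free arc exceeds a semicircle, so $K=2M$ by Theorem~\ref{thm:arc}.

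\subsection{Knots at Every Scale}

Let $\alpha\geq3$. By \eqref{eq:excess}, at least half of the sites satisfy
\begin{equation}\label{eq:good}
|w|(I_{m-1})+|w|(I_m)\leq CM^{-(2\alpha-1)/\alpha}.
\end{equation}
Fix such a site and place it at $s=0$. Since $\eta\in C^2$, the product $\eta'(0)\eta''(0)$ is well defined. Reversing the orientation replaces $u(s)$ by $u(-s)$ and $\eta(s)$ by $(-1)^\alpha\eta(-s)$. This preserves \eqref{eq:sign} and \eqref{eq:EL2}, and changes the sign of the product. We may thus assume that
\begin{equation}\label{eq:orient}
\eta'(0)\eta''(0)\geq0.
\end{equation}
Let $(0,\ell)$ be the piece that follows the site, and $u$ its angle relative to the force. Let $t_1<\cdots<t_n$ be its knots, and put $t_0=0$ and $t_{n+1}=\ell$.

\begin{lemma}\label{lem:gap}
There is $A=A(\alpha)$ such that $t_{k+1}-t_k\leq A\max(t_k,\delta)$ for $0\leq k\leq n$.
\end{lemma}

\begin{proof}
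Put $t=t_k$ and $H=t_{k+1}-t_k$, and suppose that $H>A\max(t,\delta)$. We obtain a contradiction when $A$ is large.

\emph{Step 1: The curve is almost straight in the gap.} On $(t,t+H)$, the angle $u$ equals a polynomial $U$ of degree less than $\alpha$. Test \eqref{eq:EL2} against $U$ times a fixed nonnegative bump rescaled to this interval. The equivalence of norms on polynomials gives
\[
cPH\|U\|_\infty^2\leq CH^{1-\alpha}\|U\|_\infty,
\]
where the norms are taken on the gap. Since $t\leq H$ and $H\geq A\delta$, it follows that, for large $A$,
\begin{equation}\label{eq:U}
|U|\leq CH^{-\alpha}\leq\frac1{2M}\quad\text{on }[0,t+H].
\end{equation}
By \eqref{eq:I1}, we also have $|\eta^{(j)}(t)|\leq CH^{-j}$ for $j<\alpha$. If $k=0$, then \eqref{eq:U} contradicts $|u(0)|\geq1/M$. So $t$ is a knot. Changing the signs of both $u$ and $\eta$ if necessary, we assume that $\eta(t)=1$.

\emph{Step 2: Backward integration.} For $0\leq\sigma\leq t$, set $\zeta(\sigma)=1-\eta(t-\sigma)\in[0,2]$ and
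\[
v(\sigma)=(-1)^\alpha u(t-\sigma),\qquad v_0(\sigma)=(-1)^\alpha U(t-\sigma).
\]
Then $\zeta^{(\alpha)}=(-1)^\alpha P\sin v$ and
\begin{equation}\label{eq:v}
v(\sigma)-v_0(\sigma)=\sum_{j=1}^ka_j\frac{(\sigma-t+t_j)_+^{\alpha-1}}{(\alpha-1)!}.
\end{equation}
Let $G$ be the $\alpha$-fold primitive of $P(\sin v-\sin v_0)$ with zero initial data at $\sigma=0$. Write $\zeta=\zeta_0+(-1)^\alpha G$. By Step 1, Taylor's formula, and $\zeta(0)=0$, we have on $[0,t]$
\begin{equation}\label{eq:zeta0}
|\zeta_0|\leq C/A,\qquad|\zeta_0'|\leq C/H,\qquad|\zeta_0''|\leq C/H^2.
\end{equation}

\emph{Step 3: The amplitudes $a_1,\ldots,a_k$ are positive.} Let $0<\sigma\leq t$ be such that $\zeta<2$ on $[0,\sigma)$. By \eqref{eq:sign}, only positive amplitudes contribute to \eqref{eq:v} on $[0,\sigma]$. Since $|v|,|v_0|\leq1/2$, we get $G^{(\alpha)}\geq c(v-v_0)\geq0$ there. As $\alpha\geq3$, the functions $G'$ and $G''$ are nonnegative and nondecreasing, whence
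\begin{equation}\label{eq:G}
G'(\sigma)\geq G(\sigma)/t,\qquad G''(\sigma)\geq G(\sigma)/t^2.
\end{equation}
Suppose that $\zeta$ first reaches $2$ at some $\sigma\leq t$. By \eqref{eq:zeta0}, $\alpha$ must be even and $G(\sigma)\geq1$. Then $\zeta'(\sigma)\geq1/t-C/H>0$. This is impossible, since $\eta'=0$ where $\eta=-1$. Hence, $\zeta<2$ on $[0,t]$, all of $a_1,\ldots,a_k$ are positive, and \eqref{eq:G} holds at $\sigma=t$.

\emph{Step 4: Contradiction at the site.} By \eqref{eq:U}, \eqref{eq:v}, and $|u(0)|\geq1/M$, we have $\sum_{j\leq k}a_jt_j^{\alpha-1}\geq1/(2M)$. H\"older's inequality and \eqref{eq:good} give
\begin{align*}
\frac1{2M}&\leq\Big(\sum_{j\leq k}a_j\Big)^{\frac{\alpha}{2\alpha-1}}\Big(\sum_{j\leq k}a_jt_j^{2\alpha-1}\Big)^{\frac{\alpha-1}{2\alpha-1}}\\
&\leq\frac CM\Big(\sum_{j\leq k}a_jt_j^{2\alpha-1}\Big)^{\frac{\alpha-1}{2\alpha-1}}.
\end{align*}
Integrating $G^{(\alpha)}\geq c(v-v_0)$ now yields
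\[
G(t)\geq c\sum_{j\leq k}a_jt_j^{2\alpha-1}\geq c.
\]
If $\alpha$ is odd, then $\zeta(t)\leq C/A-c<0$, which contradicts $\eta\leq1$. If $\alpha$ is even, then \eqref{eq:zeta0} and \eqref{eq:G} give $\zeta'(t)>0$ and $\zeta''(t)>0$. Thus, $\eta'(0)\eta''(0)=-\zeta'(t)\zeta''(t)<0$, which contradicts \eqref{eq:orient}.
\end{proof}

Iterating Lemma~\ref{lem:gap} gives
\[
\tau^{1/\alpha}/2\leq\ell\leq(A+1)^{n+1}M^{1/\alpha}.
\]
For $\tau\geq\tau_0(\alpha,M)$, this implies that $n\geq c\log\tau$. Each piece is adjacent to two sites, so at least $M/4$ distinct pieces have that many knots. Therefore, $K\geq cM\log\tau$.

\subsection{End of the Proof}\label{app:end}

We return to the original scale and assume, by reflection, that $p$ is ordered counterclockwise. For large $\tau$, the interpolant of $p$ constructed in Lemma~\ref{lem:loc} has cost
\[
J\leq\mu(M+C\tau^{-1/\alpha})\leq2\mu M.
\]
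Every minimizer thus has $L\leq2M$. For least squares, choose $\mu_0(M)$ so small that $2\mu_0M<\min_z\sum_m|z-p_m|^2$ and that every $q$ with $\sum_m|q_m-p_m|^2\leq2\mu_0M$ is nearly regular. For both data terms, Proposition~\ref{prop:exist} then provides a minimizer, and every minimizer is an optimal interpolant of a nearly regular polygon. Since $K$ and $\Theta$ are invariant under dilations, the preceding subsections give $\Theta\leq CM$, the equality $K=2M$ for $\alpha=2$, and the lower bound for $\alpha\geq3$. The upper bound follows from Theorem~\ref{thm:rep}. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{Levien} R. Levien, ``From spiral to spline: Optimal techniques in interactive curve design,'' Ph.D. dissertation, Univ. California, Berkeley, 2009.

\bibitem{Baran} I. Baran, J. Lehtinen, and J. Popovi\'c, ``Sketching clothoid splines using shortest paths,'' \emph{Comput. Graph. Forum}, vol.~29, no.~2, 2010.

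\bibitem{He} Y. He, S. H. Kang, and J.-M. Morel, ``Silhouette vectorization by affine scale-space,'' arXiv:2007.12117, 2020.

\bibitem{Source} I. Llor\'ens Jover, T. Debarre, S. Aziznejad, and M. Unser, ``Coupled splines for sparse curve fitting,'' arXiv:2202.01641, 2022.

\bibitem{FJ} S. D. Fisher and J. W. Jerome, ``Spline solutions to $L^1$ extremal problems in one and several variables,'' \emph{J. Approx. Theory}, vol.~13, 1975.

\bibitem{MvdG} E. Mammen and S. van de Geer, ``Locally adaptive regression splines,'' \emph{Ann. Statist.}, vol.~25, 1997.

\bibitem{UFW} M. Unser, J. Fageot, and J. P. Ward, ``Splines are universal solutions of linear inverse problems with generalized TV regularization,'' \emph{SIAM Rev.}, vol.~59, 2017.

\bibitem{Boyer} C. Boyer, A. Chambolle, Y. De Castro, V. Duval, F. de Gournay, and P. Weiss, ``On representer theorems and convex regularization,'' \emph{SIAM J. Optim.}, vol.~29, 2019.

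\bibitem{BC} K. Bredies and M. Carioni, ``Sparsity of solutions for variational inverse problems with finite-dimensional data,'' \emph{Calc. Var. Partial Differ. Equ.}, vol.~59, 2020.

\bibitem{Debarre} T. Debarre, Q. Denoyelle, M. Unser, and J. Fageot, ``Sparsest piecewise-linear regression of one-dimensional data,'' arXiv:2003.10112, 2020.

\bibitem{Nakhleh} J. Nakhleh, J. Shenouda, and R. D. Nowak, ``The effects of multi-task learning on ReLU neural network functions,'' arXiv:2410.21696, 2024.

\bibitem{BJ} A. Borb\'ely and M. J. Johnson, ``Elastic splines I: Existence,'' arXiv:1302.5248, 2013.

\bibitem{Moreton} H. P. Moreton, ``Minimum curvature variation curves, networks, and surfaces for fair free-form shape design,'' Univ. California, Berkeley, Tech. Rep. UCB/CSD-93-732, 1993.

\bibitem{Binninger} A. Binninger and O. Sorkine-Hornung, ``Smooth interpolating curves with local control and monotone alternating curvature,'' \emph{Comput. Graph. Forum}, vol.~41, no.~5, 2022.

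\bibitem{Dubins} L. E. Dubins, ``On curves of minimal length with a constraint on average curvature, and with prescribed initial and terminal positions and tangents,'' \emph{Amer. J. Math.}, vol.~79, 1957.

\bibitem{Moser} R. Moser, ``Structure and classification results for the $\infty$-elastica problem,'' arXiv:1908.01569, 2019.

\bibitem{Kaya} C. Y. Kaya, L. Noakes, and P. Schrader, ``Curves of minimax spirality,'' \emph{ESAIM Control Optim. Calc. Var.}, vol.~32, art.~6, 2026.

\bibitem{Sussmann} H. J. Sussmann, ``The Markov--Dubins problem with angular acceleration control,'' in \emph{Proc. 36th IEEE Conf. Decision and Control}, 1997.

\bibitem{DP} V. Duval and G. Peyr\'e, ``Exact support recovery for sparse spikes deconvolution,'' \emph{Found. Comput. Math.}, vol.~15, 2015.

\bibitem{Robbins} H. Robbins, ``Junction phenomena for optimal control with state-variable inequality constraints of third order,'' \emph{J. Optim. Theory Appl.}, vol.~31, 1980.

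\bibitem{SW} E. M. Stein and S. Wainger, ``Oscillatory integrals related to Carleson's theorem,'' \emph{Math. Res. Lett.}, vol.~8, 2001.

\end{thebibliography}

\end{document}
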